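# How Small Must the Clipping Range Be? Exploration Exponents of PPO and TRGPPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, He, Tan and Gan argued that proximal policy optimization (PPO) can lose the optimal action when the initial policy disfavors it, and proposed Trust Region-Guided PPO (TRGPPO) as a remedy. We ask what happens when the initial policy is uniform. We study the fully optimized one-sample update, with exact advantages, on $K$ arms whose rewards fall off as a power of the rank. Both methods have a threshold at relative clipping range $K^{-2\theta}$, where $\theta$ solves an explicit integral equation that depends on the method. Below the threshold the policy converges to the best arm. Above it the policy freezes, at a rank whose exponent we determine. For evenly spaced rewards, optimally tuned PPO needs $\Theta(K^{1+2\theta})$ samples with $1+2\theta\approx6.28$, whereas TRGPPO achieves the exponent $3.42$. Widening PPO's upper clipping range relative to its lower one makes the exponent worse.

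## 1 Introduction

PPO [2] lets the probability of a sampled action change by a fixed fraction of itself. A likely action is therefore both sampled more often and moved further. Wang et al. [1] identified this feedback as a cause of poor exploration under bad initialization. Their method, TRGPPO, derives the clipping range of each action from a KL trust region. They also remark that a discrete policy can avoid a bad initialization by starting from the uniform distribution.

Is a uniform start enough, and does the trust region still help once we have one? A maximizer of the one-sample clipped objective depends only on the sign of the advantage. All above-average actions are thus treated alike, and the best one stands out only after the average reward has passed all the others. Until then the good actions must stay nearly tied, although the feedback amplifies every accidental lead.

We determine the outcome of this competition. We find the largest order of clipping range at which the tie survives, the rank at which learning stops when it does not, and the resulting sample complexity. The exponents are roots of an integral equation, because actions that have already fallen below average keep influencing the baseline at every scale. In particular, we prove that TRGPPO is polynomially more sample efficient than PPO, however PPO's clipping range is tuned.

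## 2 Related Work

The failure theorem of [1] assumes a biased initial policy, and its comparison of the exploration of the two methods is a non-strict inequality with no rate. Hsu et al. [3] observed that clipped PPO often settles on a suboptimal action in a 100-armed bandit, and that this worsens as the number of actions grows. They explained the effect informally by the same feedback. Asymmetric and probability-dependent trust regions have since been proposed for language models [11, 12, 13].

Several convergence guarantees for clipped PPO are known. They concern stationarity [8], require every action to be sampled infinitely often [7], add regularization [9], or keep the clipping inactive [10]. Chung et al. [6] and Mei et al. [5] showed that aggressive on-policy updates fail with positive probability on a fixed bandit.

The closest mechanism appears in the work of Lattimore [4] on a diffusion approximation of softmax policy gradient. There, noise picks a winner between two nearly optimal arms unless the learning rate is at most of the order of their squared gap. We analyze a discrete clipped iteration in which a growing number of arms compete, and we obtain failure with probability tending to one. We know of no earlier threshold exponent in $K$ for clipping, and no earlier polynomial separation of TRGPPO from PPO.

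Our proofs borrow Rubin's exponential embedding [14] and a moment argument familiar from the random energy model and branching random walks [15, 16]. Exponents fixed by a solvability condition are known as self-similarity of the second kind [19].

## 3 Preliminaries

There are $K$ arms, and arm $a\in\{1,\dots,K\}$ has reward $-(a/K)^\beta$ for a fixed $\beta\ge1$. The case $\beta=1$ gives evenly spaced rewards, and $\beta=2$ gives a quadratic peak. The *effective rank* of the policy $\pi_t$ is
$$G_t=\Big(\sum_a\pi_t(a)a^\beta\Big)^{1/\beta}.$$
The exact advantage of arm $a$ has the sign of $G_t-a$. We call the arm *positive*, *negative* or *tied* accordingly.

> **Algorithm 1 (one-sample clipped policy iteration).** Let $\pi_0$ be uniform. At step $t$:
> 1. Draw $a_t\sim\pi_t$ and put $p=\pi_t(a_t)$.
> 2. Replace $p$ by $p^+$ if $a_t$ is positive and by $p^-$ if it is negative. Leave it unchanged if it is tied.
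> 3. Rescale the other probabilities proportionally.
>
> The run stops if the policy becomes deterministic.

This update is the maximizer of the empirical clipped objective that is closest to $\pi_t$ in KL divergence [1, Section 5.3 and Appendix E]. The simplified iteration in Section 4 of [1] differs in using the sign of the raw reward and in redistributing mass equally.

The two methods are as follows.

- **PPO.** Here $p^+=\min\{(1+\epsilon)p,1\}$ and $p^-=(1-\rho\epsilon)p$, where $\rho>0$ is fixed and $\epsilon,\rho\epsilon\le1/2$. Standard PPO has $\rho=1$. Put $\alpha=1$ and $\eta=\epsilon$.
- **TRGPPO.** Here $p^-<p<p^+$ are the solutions $p'$ of $p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}=\delta$. These are the ranges of [1] with fixed $\delta$ and without the additional truncation. Put $\alpha=1/2$, $\rho=1$, $\eta=\sqrt{2\delta}$ and $\epsilon=\sqrt{2\delta K}$.

In both cases $\epsilon=\eta K^{1-\alpha}$ is, to first order, the relative upper clipping range at the uniform policy. If the probability of the drawn arm $a$ moves from $p$ to $p'$, then
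$$G_{t+1}^\beta-G_t^\beta=\frac{p'-p}{1-p}\,(a^\beta-G_t^\beta)\le0. \tag{1}$$
Hence $G_t$ decreases to a limit $G_\infty$, and a negative arm never becomes positive again. Following [1], we measure exploration by $\Delta_t=\mathbb E\|\pi_t-\pi^*\|_\infty=1-\mathbb E\,\pi_t(1)$, where $\pi^*$ is the point mass on arm 1.

Asymptotic statements refer to $K\to\infty$, with $\epsilon$ depending on $K$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ do not depend on $K$ or $\epsilon$ and may change between occurrences.

## 4 The Exploration Behavior from a Uniform Policy

Write $p_a=\pi_t(a)=w_a/W$, where $W=\sum_aw_a$, all weights start at 1, and only the weight of the drawn arm changes. Define
$$v_a=w_a^{-\alpha},\qquad \xi(p)=\eta\,p^{\alpha-1}(1-p)^{-\alpha}.$$

**Lemma 1.** *Suppose the drawn arm $a$ has probability $p$, and put $\xi=\xi(p)$.*

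*(i) If $\xi\le c$, then $v_a$ is multiplied by $1-\alpha\xi+O(\xi^2)$ when $a$ is positive, and by $1+\rho\alpha\xi+O(\xi^2)$ when $a$ is negative.*

*(ii) If $a$ is positive and $0\le\xi'\le\min\{\xi,c\}$, then the multiplier is at most $1-\alpha\xi'+C\xi'^2$.*

All proofs are in Appendix A. The coordinates $v_a$ are useful because
$$p_av_a\xi(p_a)=\eta W^{-\alpha}(1-p_a)^{-\alpha}, \tag{2}$$
which hardly depends on $a$.

This suggests the following heuristic picture. All positive arms share one decreasing value $v_a\approx s$. An arm that turned negative when this value was $\sigma_a$ has since moved back to $\sigma_a+\rho(\sigma_a-s)$. Substituting $\sigma_a\propto a^\theta$ into $\sum_a(a^\beta-G_t^\beta)w_a=0$ gives
$$\int_1^\infty\frac{z^\beta-1}{\big((1+\rho)z^\theta-\rho\big)^{1/\alpha}}\,dz=\frac{\beta}{1+\beta}. \tag{3}$$

**Lemma 2.** *Equation (3) has a unique solution $\theta>0$. It satisfies $1\le\alpha(1+\beta)<\theta<\alpha(2+\beta)$ and is strictly decreasing in $\rho$.*

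Sampling perturbs each $v_a$ by about $\sqrt\epsilon$. The tie should therefore break when $s\approx(G_t/K)^\theta$ falls to $\sqrt\epsilon$, that is, at rank
$$m=K\epsilon^{1/(2\theta)}.$$
Our main theorem confirms this and shows that the policy does not recover.

**Theorem 1.** *Run Algorithm 1 with either method and the corresponding $\theta$.*

*(i) If $m\to0$, then w.h.p. $\lim_{t\to\infty}\pi_t=\pi^*$, and $\pi_t(1)\ge0.99$ for all $t\ge CK/\epsilon$.*

*(ii) Suppose $m\to\infty$. For TRGPPO, suppose also that $m\le K^{2/5}$. Then $\sup_t\pi_t(1)\to0$ in probability, and so $\inf_t\Delta_t\to1$.*

*(iii) Under the assumptions of (ii), if $\epsilon\le K^{-c}$ for some fixed $c>0$, then $\log G_\infty/\log m\to1$ in probability.*

Parts (i) and (ii) place the threshold at $\epsilon\asymp K^{-2\theta}$, with no logarithmic gap. Part (ii) covers PPO with any fixed range, such as $\epsilon=0.2$. Part (iii) says that the reward permanently lost per step is $\epsilon^{\beta/(2\theta)+o(1)}$.

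## 5 Comparison of the Clipping Ranges

Let $N(K)$ be the least $t$ such that $\Delta_t\le1/2$ for some choice of the clipping parameter.

**Theorem 2.** *With $\theta_{\rm PPO}$ and $\theta_{\rm TRGPPO}$ given by (3),*
$$N^{\rm PPO}(K)=\Theta\big(K^{1+2\theta_{\rm PPO}}\big),\qquad N^{\rm TRGPPO}(K)=O\big(K^{1+2\theta_{\rm TRGPPO}}\big).$$
*The second bound is tight among the tunings with $m\le K^{2/5}$. For every $\rho>0$ and $\beta\ge1$,*
$$1+2\theta_{\rm TRGPPO}<3+\beta<3+2\beta<1+2\theta_{\rm PPO}.$$

TRGPPO thus saves more than a factor $K^\beta$, whatever fixed ratio PPO uses between its two ranges. By Lemma 2, widening the upper range relative to the lower one strictly increases PPO's exponent.

**Example 1.** Expanding (3) in powers of $z^{-\theta}$ gives
$$\sum_{n}\frac{\omega_n}{(n\theta-1)(n\theta-1-\beta)}=\frac1{1+\beta}.$$
Here $\omega_n=\rho^{n-1}/(1+\rho)^n$, $n\ge1$, for PPO, and $\omega_n=(n-1)2^{-n}$, $n\ge2$, for TRGPPO. The table lists rounded solutions. The ratio $5/7$ is that of the "clip-higher" setting $(0.2,0.28)$ of [11].

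| Method | $\theta$ for $\beta=1$ | $1+2\theta$ | $\theta$ for $\beta=2$ | $1+2\theta$ |
|---|---|---|---|---|
| PPO, $\rho=5/7$ | 2.71 | 6.42 | 3.68 | 8.35 |
| PPO, $\rho=1$ | 2.64 | 6.28 | 3.60 | 8.20 |
| TRGPPO | 1.21 | 3.42 | 1.68 | 4.37 |

For evenly spaced rewards, the permanent loss in Theorem 1(iii) is about $\epsilon^{0.19}$ for standard PPO and $\epsilon^{0.41}$ for TRGPPO.

## 6 Conclusion

A uniform initial policy and exact advantages do not remove the exploration problem of clipping, because sampling noise itself creates an unfavorable policy. The trust region-guided range weakens this effect enough to change the exponent of the sample complexity.

Our results concern the idealized one-sample iteration, and do not cover minibatches or a limited number of gradient steps. For TRGPPO we have not proved failure when $m>K^{2/5}$. The separation in Theorem 2 does not depend on that case.

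# A Theorem Proof

We use two inequalities for a martingale $M$ with $M_0=0$ and predictable quadratic variation $\langle M\rangle$.

- **Freedman [17].** If the increments are bounded in absolute value by $b$ and $\langle M\rangle_\infty\le V$, then $\mathbb P(\sup|M|\ge x)\le2\exp(-x^2/(2V+2bx))$.
- **Burkholder–Gundy [18].** For $0<r\le2$, $\mathbb E\sup|M|^r\le C_r\,\mathbb E\langle M\rangle_\infty^{r/2}$.

## A.1 Lemmas in Section 4

**Proof of Lemma 1.** For PPO, the two multipliers are exactly $\max\{0,1-\xi/(1+\epsilon)\}$ and $1+\rho\xi/(1-\rho\epsilon)$. Both claims follow from $\epsilon\le\xi$ and $\xi/(1+\epsilon)\ge\xi'/(1+\xi')$.

For TRGPPO, let $x$ be the change in the log-odds of the arm. The multiplier is $e^{-x/2}$, and $\delta=\log(1-p+pe^x)-px$. The right side and its derivative vanish at $x=0$, and its second derivative is within a factor $e^{|x|}$ of $p(1-p)$. Hence
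$$x^2e^{-|x|}\le\xi^2\le x^2e^{|x|}.$$
By convexity, small $\xi$ forces $|x|\le1$, so $|x|=\xi+O(\xi^2)$. This proves (i). The second inequality gives $x\ge\xi'-C\xi'^2$ for a positive arm, which proves (ii). ∎

**Proof of Lemma 2.** The integral is finite exactly when $\theta>\alpha(1+\beta)$. There it is continuous and strictly decreasing in both $\theta$ and $\rho$, and it diverges at the left endpoint. At $\theta=\alpha(2+\beta)$ it is less than $\int_1^\infty(z^\beta-1)z^{-2-\beta}dz=\beta/(1+\beta)$. ∎

## A.2 The Deterministic Profile

Define a reference value by $s_0=1$ and
$$q_t=s_t^{-1/\alpha}/W_t,\qquad h_t=\alpha\eta W_t^{-\alpha}(1-q_t)^{-\alpha},\qquad s_{t+1}=s_t-h_t.$$
We use it only while $s_t>0$ and $q_t<1$. Let $t_a=\min\{t:G_t\le a\}$ and $\sigma_a=s_{t_a}$. The ideal profile is
$$\bar v_a(t)=\begin{cases}s_t,&t\le t_a,\\(1+\rho)\sigma_a-\rho s_t,&t\ge t_a.\end{cases}$$

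**Lemma 3.** *There are constants $L\ge4$, $c_1$ and $C_1$, depending only on $\alpha,\beta,\rho$, with the following property. Let $\kappa\ge1$. Suppose that on $[0,t^*]$ the rank $G_t$ falls by less than 1 per step, $G_t\ge L\kappa$, and*
$$|v_a(t)/\bar v_a(t)-1|\le\kappa/G_t\quad\text{for all }a. \tag{4}$$
*Then $c_1\le s_t/(G_t/K)^\theta\le C_1$ on $[0,t^*]$.*

**Proof.** Put $f(x)=((1+\rho)x-\rho)^{-1/\alpha}$ and $\nu=\theta/\alpha-1-\beta\in(0,1)$. Write $G=G_t$. The identity $\sum_a(a^\beta-G^\beta)w_a=0$ and (4) give
$$I_t:=\frac1G\sum_{G\le a\le K}\big((a/G)^\beta-1\big)f(\sigma_a/s_t)=\frac\beta{1+\beta}+O(\kappa/G). \tag{5}$$

For an integer $a\ge G$, let $g_a=G_{t_a}$ if $t_a>0$ and $g_a=a$ otherwise. Then $\max\{G,a-1\}\le g_a\le a$. We have $z^\beta f(z^\theta)=O(z^{-1-\nu})$ and $z^\beta\frac d{dz}f(z^\theta)=O(z^{-2-\nu})$. Comparison with (3) therefore yields
$$\frac1G\sum_{a\ge G}\big((a/G)^\beta-1\big)f\big((g_a/G)^\theta\big)=\frac\beta{1+\beta}+O(1/G). \tag{6}$$
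The terms with $a>K$ contribute $O((G/K)^\nu)$.

For a constant $B$ chosen below, set
$$\psi(x)=(x/K)^\nu+(\kappa/x)^\nu,\qquad\phi(x)=\exp\{B[(x/K)^\nu-(\kappa/x)^\nu]\}.$$
The function $\phi$ is increasing and lies in $[e^{-B},e^B]$ on $[\kappa,K]$. For $a\in[3G,4G]$ we have $g_a\ge2G$, so
$$\phi(g_a)/\phi(G)\ge1+\mu,\qquad\mu:=\min\{1,(1-2^{-\nu})B\psi(G)\}.$$
Since $f'\le-c$ on $[1,2\cdot4^\theta]$, multiplying the arguments of $f$ for these $a$ by $1+\mu$ lowers (6) by at least $c\mu$. Dividing them by $1+\mu$ raises it by at least $c\mu$.

*Lower bound.* Let $t$ minimize $Y_t=s_t(G_t/K)^{-\theta}/\phi(G_t)$ on $[0,t^*]$, and suppose $Y_t<e^{-B}$. For $G\le a\le K$ we then have $\sigma_a\ge Y_t(g_a/K)^\theta\phi(g_a)$. This follows from minimality if $t_a>0$, and from $\sigma_a=1$ otherwise. Thus
$$\sigma_a/s_t\ge(g_a/G)^\theta\phi(g_a)/\phi(G),$$
and $I_t\le\beta/(1+\beta)+O(1/G)-c\mu$. By (5), $\mu\le C\kappa/G$.

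*Upper bound.* Let $t$ maximize $Y'_t=s_t(G_t/K)^{-\theta}\phi(G_t)$, and suppose $Y'_t>e^BL^\theta$. Then $G<K/L$. For $G\le a\le K$ we have $\sigma_a\le Y'_t(g_a/K)^\theta/\phi(g_a)$, where the case $t_a=0$ uses $a\ge G_0\ge K/2$. Thus
$$1\le\sigma_a/s_t\le(g_a/G)^\theta\phi(G)/\phi(g_a),$$
and $I_t\ge\beta/(1+\beta)-O(1/G+(G/K)^\nu)+c\mu$. By (5), $\mu\le C\psi(G)$, and here $\psi(G)\le2L^{-\nu}$.

In both cases $\mu\le C\min\{\psi(G),L^{-\nu}\}$, with $C$ independent of $B$ and $L$. This contradicts the definition of $\mu$ once $B$ and $L$ are large. We may therefore take $c_1=e^{-2B}$ and $C_1=e^{2B}L^\theta$. ∎

## A.3 The Policy Follows the Profile

**Lemma 4.** *Let the integer $k=o(K)$ either equal 2 or tend to infinity. Suppose that $\gamma:=((m/k)^\theta\log k)^{1/2}\to0$, and put $T=t_k$. Then w.h.p.:*

*(i) $T\asymp K/\epsilon$;*

*(ii) $\pi_t(1)\asymp1/G_t$ and $G_t>k-1$ for all $t\le T$;*

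*(iii) $v_a(T)\asymp(k/K)^\theta$ for all $a\le3k$, and $\max_a\pi_T(a)\le0.9$.*

**Proof.** Note that $\sqrt\epsilon=(m/K)^\theta=o((k/K)^\theta)$. Let $T'$ be the first time that $G_t\le k$ or one of the following conditions fails:

- **(B1)** $c_2/2\le s_t/(G_t/K)^\theta\le2C_2$.
- **(B2)** $0.99s_t\le v_a(t)\le2+3\rho$ for all $a$, and $v_a(t)\le1.01s_t$ for all positive $a$.

The constants $c_2\le1$ and $C_2\ge2^\theta$ are fixed in Step 4. Until then, $C'$ denotes constants that may depend on them, and $C$ denotes constants that do not.

*Step 1: estimates for $t<T'$.* There are at least $\max\{2,G_t/2\}$ positive arms. By Markov's inequality, the arms $a\le2G_t$ carry at least half the mass. So (B2) gives
$$q_t\asymp1/G_t,\qquad q_t\le0.52,\qquad p_a\le1.03q_t,\qquad h_t\asymp\eta s_tG_t^{-\alpha}=o(s_t). \tag{7}$$
Using (B1), and comparing sums with $\int s^{\alpha/\theta-1}ds$ and $\int s^{-1-1/\theta}ds$, we obtain
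$$h_t\le\frac{C'\epsilon}K,\qquad T'\le C\sum_{t<T'}\frac{h_tG_t^\alpha}{\eta s_t}\le\frac{C'K}\epsilon,\qquad\sum_{t<T'}\frac{h_tq_t}{s_t}\le\frac{C'}k. \tag{8}$$

Positive arms have $\xi(p_a)\le C\epsilon$, and all arms have $\xi(p_a)\le\sqrt\epsilon$. For PPO both claims are immediate. For TRGPPO the first uses $p_a\ge c/K$, and the second uses $\xi(p_a)\le C\eta W^{1/2}v_a\le C\epsilon/s_t$.

We next show by induction that $G_t-G_{t+1}=o(1)$. By (1), this difference is at most $C\sqrt\epsilon\,p_a|a^\beta-G_t^\beta|/G_t^{\beta-1}$, where $a$ is the drawn arm. For a positive arm this is $O(\sqrt\epsilon)$. For a negative arm, the induction hypothesis and (B1) give
$$v_a(t)\ge v_a(t_a)\ge0.99\sigma_a\ge(a/K)^\theta/C'.$$
Hence $p_a\le C'G_t^{-1}(G_t/a)^{\theta/\alpha}$, and the difference is at most $C'\sqrt\epsilon$ because $\theta/\alpha>\beta$. In particular, (B1) still holds at $T'$ up to a factor $1+o(1)$.

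*Step 2: the noise.* Let $M_a$ be the martingale part of $v_a$, stopped at $T'$. Its increments are $O(\sqrt\epsilon)$. Its conditional variance in one step is at most $Cp_av_a^2\xi(p_a)^2$. This is $O(\epsilon h_t)$ for PPO and $O(\eta^2)$ for TRGPPO. By $\sum h_t\le1$ and (8), $\langle M_a\rangle\le C'\epsilon$ in both cases. Freedman's inequality and a union bound show that w.h.p.
$$\sup_t|M_a(t)|\le e_a:=\gamma^{-1}\sqrt\epsilon\,\log(a+1)\quad\text{for all }a. \tag{9}$$
Since $\theta>1$, for real $x\ge k-1$ we have
$$e_x/(x/K)^\theta\le C\gamma k/x. \tag{10}$$

A tie $G_t=a$ ends with probability at least $0.46$ in each step, and it occurs at most once for each $a$. By (8) and Markov's inequality, w.h.p. the sum of $h_t$ over steps with a tie is at most $\sqrt\epsilon$. We work on these two events.

*Step 3: the drift.* By Lemma 1 and (2), the drift of $v_a$ for a positive arm is
$$-h_t\big(1+O(\epsilon)+O(q_t|v_a-s_t|/s_t)\big).$$
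The discrete Gronwall inequality and (8) give, for $t\le\min\{t_a,T'\}$,
$$|v_a(t)-s_t|\le C'e_a,\qquad|v_a(t)-s_t-M_a(t)|\le C\epsilon+C'e_a/k. \tag{11}$$
By (10), the relative error $|v_a/s_t-1|$ is at most $C'\gamma k/G_t=o(1)$ in this phase.

For a negative arm the drift is $\rho h_t(1+O(q_t)+O(\sqrt\epsilon))$, and it is at most $3\rho h_t$. As $G$ is nonincreasing, for $t_a\le t\le T'$ we get
$$|v_a(t)-\bar v_a(t)|\le C'e_a+C(\sigma_a-s_t)/G_t.$$
Now $\bar v_a\ge\sigma_a\ge(a/K)^\theta/C'$. Hence (4) holds on $[0,T']$ with $\kappa=C_3+\sqrt\gamma\,k$, where $C_3\ge1$ does not depend on $c_2,C_2$.

Condition (B2) holds at $T'$. For positive arms this follows from (11). For the others, $v_a(T')\ge v_a(t_a)=(1+o(1))\sigma_a$ and $v_a(T')\le1+3\rho+o(1)$.

*Step 4: closing (B1).* If $k\to\infty$, then $L\kappa<k-1$, and Lemma 3 applies on $[0,T']$. Take $c_2=c_1$ and $C_2=C_1$.

If $k=2$, Lemma 3 applies while $G_t\ge n_0:=\lceil L(C_3+1)\rceil$. It gives $\sigma_a\asymp(a/K)^\theta$ for $a>n_0$. Suppose that $n<G_t\le n+1$ with $2\le n\le n_0$. Since arm $n$ is positive, $w_1\le\sum_{a>n}a^\beta w_a$, and so
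$$s_t^{-1/\alpha}\le C\sum_{a>n}a^\beta\sigma_a^{-1/\alpha}.$$
The series $\sum a^{\beta-\theta/\alpha}$ converges, and $s_{t+1}\ge s_t/2$. Downward induction on $n$ therefore gives $s_t\ge cK^{-\theta}$ up to time $T'$. Once $G_t\le n_0+1$, monotonicity gives $s_t\le CK^{-\theta}$. These constants do not depend on $c_2,C_2$, so we may use them to define $c_2,C_2$.

Thus neither condition fails at $T'$, and $T'=T$. Part (i) follows from (8) and $s_T=o(1)$. Parts (ii) and (iii) follow from (B1), (B2), (4), (11) and the argument for (7). ∎

## A.4 The Size of the Accidental Lead

**Lemma 5.** *Let $m\to\infty$, $\epsilon\le K^{-c}$, $k=\lceil m\log m\rceil$ and $T=t_k$. There is a random variable $S$, with $S\asymp1$ w.h.p., such that for every deterministic $n\le k$ tending to infinity,*
$$\frac{s_T-\min_{a\le n}v_a(T)}{\sqrt{2S\epsilon\log n}}\to1\quad\text{in probability}.$$

**Proof.** Lemma 4 applies because $\theta>1$. Stop all processes at $T'$ or at the first violation of (9). W.h.p. this time equals $T$. Put $X_a=-M_a/\sqrt\epsilon$ for $a\le k$. The last error in (11) is $o(\sqrt\epsilon)$, so it suffices to estimate $\max_{a\le n}X_a$ at the stopping time.

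The increments of $X_a$ are $J_a(\mathbf 1\{a_t=a\}-p_a)$, with predictable $0\le J_a\le C\sqrt\epsilon$. By (11), their conditional variances equal $(1+o(1))V_t$ uniformly, where
$$V_t=\alpha^2q_ts_t^2\xi(q_t)^2/\epsilon.$$
Put $S_t=\sum_{u<t}V_u$ and let $S$ be its final value. Step 2 above gives $S\le C$. While $s_t\ge1/2$ we have $V_t\asymp\epsilon/K$, and w.h.p. this lasts at least $cK/\epsilon$ steps. So $S\ge c$ w.h.p.

Fix $x>0$ and put $\lambda=x\sqrt{\log n}$. Divide $e^{\lambda X_a(t)}$ by the product of the conditional moment generating functions of the increments. This gives a mean-one martingale $Z_a$. Since $\lambda\sqrt\epsilon\to0$,
$$Z_a(t)=e^{\lambda X_a(t)}\,n^{-x^2S_t/2+o(1)} \tag{12}$$
uniformly. By Markov's inequality, w.h.p. $\sum_{a\le n}Z_a\le n\log n$ at the stopping time. Hence
$$\max_{a\le n}X_a\le(1/x+xS/2+o(1))\sqrt{\log n}. \tag{13}$$

For the lower bound, fix $y<2$ and $r\in(1,2)$ with $ry<2$. Stop also just before $x^2S_t$ exceeds $y$. Applying (12) at both $\lambda$ and $r\lambda$ shows that $\mathbb EZ_a^r\le n^{r(r-1)y/2+o(1)}$. Only one arm is drawn in each step, so the increments of distinct $Z_a$ have nonpositive conditional covariance. Therefore
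$$\Big\langle\sum_{a\le n}Z_a\Big\rangle\le C\lambda^2\sum_{a\le n}\sup_tZ_a(t)^2.$$
The Burkholder–Gundy inequality, subadditivity of $z\mapsto z^{r/2}$ and Doob's inequality give
$$\mathbb E\Big|\frac1n\sum_{a\le n}Z_a-1\Big|^r\le n^{(r-1)(ry/2-1)+o(1)}\to0.$$
So w.h.p. on the event $\{x^2S\le y\}$, we have $\sum_{a\le n}e^{\lambda X_a}=n^{1+x^2S/2+o(1)}$. Dividing this by the same identity for a fixed $x'\in(0,x)$ yields
$$\max_{a\le n}X_a\ge\big((x+x')S/2-o(1)\big)\sqrt{\log n}. \tag{14}$$
Apply (13) and (14) on a fixed, arbitrarily fine finite grid, with $y$ close to 2. Choosing grid points just below $\sqrt{2/S}$ proves the claim. ∎

## A.5 TRGPPO Settles Quickly

TRGPPO makes large relative changes to arms of probability $O(\eta^2)$. The next lemma will show that the relevant arms are not drawn in that regime.

**Lemma 6.** *Start TRGPPO from a full-support policy with $G\le k$ and $\max_ap_a\le0.9$, and let $\eta$ be small. Let $\tau$ be the first time that some positive arm $b$ has $1-p_b\le\eta$. Then $\mathbb E\tau\le Ck^2/\eta$. With probability at least $1-3\sqrt\eta$, only that arm is drawn from time $\tau$ on.*

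**Proof.** Each update has KL divergence $\delta$ or 0. The squared Hellinger distance is at most the KL divergence, so $r_b=\sqrt{1-p_b}$ moves by at most $\eta$ per step. The KL divergence is at most the $\chi^2$ divergence, so
$$|p^\pm-p|\ge\sqrt{\delta p^\pm(1-p^\pm)}. \tag{15}$$
Call a step before $\tau$ *balanced* if $\max_ap_a\le0.9$, and *dominated by $b$* if $p_b>0.9$. In the latter case $b\le2k$.

*Balanced steps.* Put $d_a=(G^\beta-a^\beta)/G^{\beta-1}$. Then $\sum_ap_ad_a=0$, and $|d_a|\ge|G-a|\ge1/2$ for all but at most one arm. Hence $\sum_{a<G}p_ad_a\ge1/40$. Also $\sum_{a<G}d_a\le k^2$. By (1), (15) and Hölder's inequality, the expected decrease of $G$ is at least
$$c\eta\sum_{a<G}p_a^{3/2}d_a\ge c\eta/k.$$
So the expected number of balanced steps is $O(k^2/\eta)$.

*Steps dominated by an arm $b$ that is not tied.* By (15), a draw of $b$ lowers $r_b$ by at least $\eta/4$ if $b$ is positive; here we use $r_b^2>\eta$. It raises $r_b$ by at least $\eta/4$ if $b$ is negative. Other draws have total probability less than $0.1$. The drift of $r_b$ in the stated direction is therefore at least $\eta/8$.

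The quantity $\tilde r_b=\min\{r_b,1/2\}$ is unchanged in steps dominated by another arm. In a balanced step, at most one $\tilde r_b$ changes. Its net change is at most $1/2$ over the interval when $b$ is positive, and likewise over the interval when $b$ is negative. Summing over $b\le2k$ and both intervals gives
$$\tfrac\eta8\,\mathbb E[\text{number of these steps}]\le2k+\eta\,\mathbb E[\text{number of balanced steps}].$$

*Steps dominated by a tied arm $b$.* Just before the tie began, $b$ was positive and $r_b^2>\eta$. So $1-p_b\ge\eta/2$ during the tie, which ends at the next draw of another arm. There are at most $k$ ties, taking at most $2k/\eta$ such steps in expectation. This proves the bound on $\mathbb E\tau$.

After $\tau$, draws of $b$ keep it positive. By (15), each one changes $x=1-p_b$ to an $x'$ with $x-x'\ge\frac12\eta\sqrt{x'}\ge\frac12\sqrt\eta\,x'$. The successive values of $x$ therefore sum to at most $3\sqrt\eta$. This sum bounds the probability of ever drawing another arm. ∎

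## A.6 Theorem in Section 4

**Proof of Theorem 1(i).** Apply Lemma 4 with $k=2$. At time $T\le CK/\epsilon$ we have $\pi_T(1)\ge c$, and from then on only arm 1 can be positive. Thus $\pi_t(1)$ is nondecreasing, and arm 1 is drawn infinitely often unless the run stops at $\pi^*$. Since $p^+$ is continuous and exceeds $p$ on $(0,1)$, we get $\pi_t(1)\to1$.

Until $\pi_t(1)$ reaches $0.99$, each draw of arm 1 adds at least $c\eta$ to it. This takes $O(1/\eta)=o(K/\epsilon)$ steps in expectation. ∎

**Proof of Theorem 1(iii), and of (ii) when $\epsilon\le K^{-c}$.** For TRGPPO this condition follows from $m\le K^{2/5}$. Fix $\zeta\in(0,1/2)$ and put
$$\ell=\log m,\quad k=\lceil m\ell\rceil,\quad n=\lfloor m^{1-\zeta}\rfloor,\quad j=\lfloor m^{1-2\zeta}\rfloor,\quad s_*=(k/K)^\theta\asymp\sqrt\epsilon\,\ell^\theta.$$
Let $T=t_k$ and $\mathcal B=\{2k,\dots,3k\}$. Define the tilted minimum
$$H_t=\min_{a\le n}\big(v_a(t)+\sqrt\epsilon\,a/n\big),$$
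and let $i_t$ be a minimizer.

By Lemmas 4 and 5, w.h.p. $v_a(T)\asymp s_*$ for all $a\le3k$, and $v_a(T)-H_T\ge2\sqrt\epsilon$ for all $a\le j$. The latter holds because $\sqrt{\log n}-\sqrt{\log j}\to\infty$. Condition on such a history, satisfying also the other conclusions of Lemma 4. Let $U$ be the first time after $T$ at which one of the following fails:

- **(F1)** $v_a(t)-H_t\ge\sqrt\epsilon$ for all $a\le j$.
- **(F2)** $v_b(t)\le\ell^2s_*$ for all $b\in\mathcal B$.

*Step 1: before $U$, the minimizer is positive.* Let $T\le t<U$ and $i=i_t$. Condition (F1) gives $i>j$. For $a<i$, minimality gives $v_a\ge v_a-v_i\ge\sqrt\epsilon\,(i-a)/n$. Since $1/\alpha\le2$,
$$\sum_{a<i}(i^\beta-a^\beta)w_a\le\beta n^{\beta-1}\epsilon^{-1/(2\alpha)}\sum_{d=1}^nd\,(n/d)^{1/\alpha}\le Cn^{1+\beta}\ell\,\epsilon^{-1/(2\alpha)}.$$
By (F2),
$$\sum_{b\in\mathcal B}(b^\beta-i^\beta)w_b\ge k^{1+\beta}(\ell^2s_*)^{-1/\alpha}\ge m^{1+\beta}\ell^{-C}\epsilon^{-1/(2\alpha)}.$$
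The second sum is larger, so $G_t>i>j$. Conditions (F1) and (F2) also give $p_a\le\ell^C/m$ for $a\le j$.

If a PPO run stops, it does so at an arm whose preceding probability was at least $2/3$. This arm has index greater than $j$, so the desired conclusions hold on such a path. We stop the sums below at that time.

*Step 2: only small changes matter.* Call the arms in $\{1,\dots,j\}\cup\mathcal B$ *watched*. Before $U$ they have $p_a\le1/2$ and $\sqrt\epsilon\le v_a\le\ell^2s_*$. Put $\xi_0=2\epsilon$ for PPO and $\xi_0=K^{-1/7}$ for TRGPPO. Call a step in $[T,U)$ *active* if every watched arm has $\xi(p_a)\le\xi_0$.

For PPO, every step is active. In an inactive TRGPPO step, some watched arm has $p_a\le2\eta^2K^{2/7}$. The watched weights agree within a factor $\ell^C$, so all watched arms then have $p_a\le\eta^2K^{1/3}$. By Lemma 6, the probability of ever drawing a watched arm in an inactive step is at most
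$$3k\cdot\eta^2K^{1/3}\cdot Ck^2/\eta+3\sqrt\eta=o(1).$$
Here we used $k\le K^{2/5}\log K$ and $\eta=(m/K)^{2\theta}K^{-1/2}\le K^{-17/10}$.

By Step 1, $H_t$ does not increase before $U$. So w.h.p. only active steps can move the process toward violating (F1) or (F2).

*Step 3: active steps.* Let $\Gamma$ be the sum of $\eta W_t^{-\alpha}$ over active steps. The process $v_1$ is nonnegative and nonincreasing, and its drift in an active step is at most $-c\eta W_t^{-\alpha}$. Hence $\mathbb E\Gamma\le Cs_*$, and w.h.p. $\Gamma\le\ell s_*$. We stop before the running sum exceeds $\ell s_*$.

For $b\in\mathcal B$, the total drift of $v_b$ over active steps is then at most $C\ell s_*$.

For $a\le j$ and $i=i_t$, we have $v_i<v_a$ and thus $p_i>p_a$. Put $\xi_a=\xi(p_a)$ and $\xi'=\xi_a(p_a/p_i)^{1-\alpha}$. Then $\xi'\le\min\{\xi_0,\xi(p_i)\}$ and $p_iv_i\xi'=p_av_a\xi_a$. By Lemma 1, the increment of $v_a-H$ is at least
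$$D_a=(\alpha\xi'-C\xi'^2)\,v_i\,\mathbf 1\{a_t=i\}-(\alpha\xi_a+C\xi_a^2)\,v_a\,\mathbf 1\{a_t=a\}.$$
The first-order terms cancel in conditional expectation. So the total drift of $\sum D_a$ is at least $-C\xi_0\ell s_*=-o(\sqrt\epsilon)$.

Both $D_a$ and the active increments of $v_b$ have size at most $C\xi_0\ell^2s_*$. Their conditional second moments are at most $C\xi_0\ell^2s_*\,\eta W_t^{-\alpha}$. Since $\xi_0$ is polynomially small in $K$, the associated martingales have increments at most $K^{-c}\sqrt\epsilon$ and quadratic variation at most $K^{-c}\epsilon$. By Freedman's inequality and a union bound, w.h.p. none of them ever exceeds $\sqrt\epsilon/2$ in absolute value.

Consequently, w.h.p. neither (F1) nor (F2) ever fails. It follows that $j\le G_\infty\le k$. Together with Lemma 4(ii), it also follows that $\sup_t\pi_t(1)\le\ell^C/m$. Since $\zeta$ is arbitrary, both claims hold. ∎

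**Proof of Theorem 1(ii) for PPO with $\epsilon>K^{-1/10}$.** By passing to subsequences, this is the only remaining case.

Following Rubin's construction [14], we run the process in continuous time and draw arm $a$ at rate $w_a/\epsilon$. After $r$ draws of $a$, its next waiting time is $\epsilon E_{a,r}/w_a$, where the $E_{a,r}$ are independent standard exponentials. The variables
$$R_a=\epsilon\sum_{r\ge0}E_{a,r}(1+\epsilon)^{-r}$$
are independent and identically distributed, with mean $1+\epsilon$ and density at most $1/\epsilon$.

A draw of a positive arm multiplies its weight by at least $1+\epsilon$. So every step taken while $a$ is positive occurs before time $R_a$. In particular, the whole run occurs before $R_1$, and w.h.p. $R_1\le\log K$.

*The worse half retains weight.* A draw of a negative arm $b$ with $p_b\le1/2$ raises $v_b$ by at most $4\rho\epsilon v_b$, and it occurs at rate $1/(\epsilon v_b)$. Such a draw with $p_b>1/2$ leaves $p_b>1/4$, and hence $w_b\ge w_1/3\ge1/3$. So the supremum of $v_b$ up to time $\log K$ has mean at most $3+4\rho\log K$. By the Markov and Cauchy–Schwarz inequalities, w.h.p.
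$$\sum_{b>K/2}w_b\ge K^{0.9}\quad\text{throughout the run}. \tag{16}$$

*A random top arm stays positive.* Fix an integer $j$, and let $i$ minimize $R_a$ over $a\le j$. Then $\mathbb P(i=1)=1/j$. By the density bound, w.h.p. $R_a\ge R_i+K^{-1/5}$ for all other $a\le j$.

Let $r_0$ be the least integer with $(1+\epsilon)^{r_0}\ge\sqrt K$. By (16), a draw of a positive arm of weight at most $2\sqrt K$ multiplies its weight by at most $(1+\epsilon)(1+4\epsilon K^{-0.4})$. Since $r_0\epsilon=O(\log K)$, the weight after $r\le r_0$ positive draws is at most $(1+K^{-1/3})(1+\epsilon)^r\le2\sqrt K$.

The terms of $R_a$ with $r\ge r_0$ have total mean at most $2K^{-1/2}$. So w.h.p. no arm $a<i$ can complete $r_0$ positive draws before time $R_a-K^{-1/4}$, which exceeds $R_i$.

Arm $i$ is positive initially. If it is positive through step $t$, then so are all $a<i$, and step $t$ occurs before $R_i$. Hence $w_a(t+1)\le2\sqrt K$ for all $a<i$, and
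$$\sum_{a<i}(i^\beta-a^\beta)\,w_a(t+1)\le2j^{1+\beta}\sqrt K<K^{0.9}.$$
By (16), arm $i$ is still positive at step $t+1$ unless the run has stopped.

Therefore $\sup_t\pi_t(1)\le2K^{-0.4}$ with probability at least $1-1/j-o(1)$. Since $j$ is arbitrary, the proof is complete. ∎

## A.7 Theorem in Section 5

**Proof of Theorem 2.** Take any sequence $\omega\to\infty$ and set $\epsilon=K^{-2\theta}/\omega$. Theorem 1(i) gives $N(K)\le C\omega K^{1+2\theta}$ for large $K$. Since $\omega$ may grow arbitrarily slowly, $N(K)=O(K^{1+2\theta})$ for both methods.

For the lower bound, suppose that along a subsequence some tuning achieves $\Delta_t\le1/2$ at a time $t=o(K^{1+2\theta})$. For TRGPPO we consider only tunings with $m\le K^{2/5}$. On a further subsequence, either $m\to\infty$ or $m$ is bounded.

The first case contradicts Theorem 1(ii). In the second case, apply Lemma 4 with $k=\lfloor\sqrt K\rfloor$. W.h.p. $T\ge cK/\epsilon=\Omega(K^{1+2\theta})$, so $t\le T$ and $\pi_t(1)\le C/k$. This gives $\Delta_t\to1$, again a contradiction.

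The inequalities between the exponents follow from Lemma 2 with $\alpha=1/2$ and $\alpha=1$. ∎
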